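# The Sharp Regularity Threshold for Consistent Fiber Truncation in Hilbert Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on a Hilbert bundle are implemented by sampling the base manifold and truncating the fibers to smooth finite-rank subbundles. We determine exactly how fast these subbundles may vary from point to point. Suppose their projections share a modulus of continuity $\omega$. If $\int_0^1\omega(r)^2r^{-2}\,dr<\infty$, the discretized networks converge to the continuous one, however the rank grows with the sample size. If the integral diverges, every infinite-rank Hilbert bundle over a closed manifold of dimension at least two has a nested, exhausting sequence of truncations on which all filters in a prescribed frequency band converge to zero. No choice of ranks repairs this. In particular, consistency holds for Hölder exponents above $1/2$ and fails at $1/2$. This strengthens the finite-rank approximation theorem of Tandon et al. above the threshold and disproves its general form. We also show that truncations that are not nested can converge to any other connection, and we find the optimal error exponent above the threshold.

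## 1 Introduction

Many signals on a manifold take a whole function, such as a time series, as their value at each point. Tandon et al. [1] model these signals as sections of a Hilbert bundle, filter them with the connection Laplacian, and stack the filters into *HilbNets*. An implementation samples $n$ points and replaces the bundle by a finite-rank subbundle $\mathcal E_d$ with the projected connection.

Theorem 2 of [1] and its corollaries say that both approximations vanish in the limit along a suitable, signal-dependent sequence $d_n$. In [1, Appendix H.5], this is stated for every increasing sequence of smooth subbundles that exhausts the fibers. The proof commutes the projections with differentiation, so it covers subbundles that are constant in one smooth global frame. Bases adapted to location need not be of this kind.

The obstacle to going further is a Berry phase. The complex line spanned by $(\sqrt{1-\epsilon^2},\,\epsilon e^{\mathrm i\lambda\phi(x)})$ is within $\epsilon$ of a constant line, yet its projected connection is $\mathrm d+\mathrm i\epsilon^2\lambda\,\mathrm d\phi$. An oscillation of amplitude $\lambda^{-1/2}$ thus changes the geometry by an amount of order one. We show that this scaling marks the exact boundary of the theory.

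**Related Works.** Graph Laplacian convergence goes back to Belkin and Niyogi [2]. Spectral versions for a fixed finite-rank bundle appear in [3, 4]. They do not apply uniformly to our truncations, whose rank and curvature are unbounded. The follow-up [6] to [1] compresses sheaf operators on a *fixed* complex, where regularity across the base plays no role.

The exponent $1/2$ is familiar from Young integration [7]. The closest geometric result is due to De Lellis and Inauen [8]. They show that a $C^{1,\theta}$ isometric immersion induces the Levi-Civita connection when $\theta>1/2$, and need not when $\theta<1/2$. Our problem concerns filters on random samples and infinite nested families of subbundles, and we settle it for every modulus, including the endpoint.

We borrow the spirals of Nash [9] and Narasimhan–Ramanan [10], Kato's intertwining operator [11], Oskolkov's choice of scales [12], strong-coupling (Zeno) decoupling [13], and the Davis–Kahan argument [14].

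**Contribution.**

**C1.** Under a square-Dini condition, we prove consistency along *every* sequence $d_n\to\infty$ and for all $L^2$ signals (Theorem 1).

**C2.** For every other modulus, we construct truncations that erase all low frequencies, uniformly in the rank (Theorem 2). Without nesting, the limit can be any connection (Theorem 3).

**C3.** For Hölder exponent $\theta>1/2$, a signal truncation error $\tau$ causes a resolvent-filter error $O(\tau^{2-1/\theta})$, and this is optimal (Theorem 4).

## 2 Preliminaries

**Hilbert Bundles.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $m$. All $L^2$ norms use the normalized volume. Let $\mathcal E$ be a smooth real Hilbert bundle with separable infinite-dimensional fiber $\mathcal H$ and a metric connection $\nabla$. By Kuiper's theorem, as in [1, Appendix H.4], we may take
$$\mathcal E=\mathcal M\times\mathcal H,\qquad \nabla=\mathrm d+A,$$
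where $A$ is a norm-smooth one-form with bounded skew-adjoint values. Smooth sections form a core for $\Delta_\nabla=\nabla^*\nabla$, by the Kato–Rellich theorem. We fix an orthonormal basis $(e_j)$ of $\mathcal H$.

**Sheaf Laplacians.** Let $x_1,\dots,x_n$ be independent uniform points. Fix bandwidths with
$$t_n\to0,\qquad nt_n^{m+2}\ge1 .$$
This includes the bandwidths of [1], also after shifting $n$ by one. Put $r_{ij}=\operatorname{dist}(x_i,x_j)$, and let $P_{ij}$ be parallel transport from $x_j$ to $x_i$ along the almost surely unique minimizing geodesic. The rescaled sheaf Laplacian is
$$(L_ns)_i=\sum_jw_{ij}(s_i-P_{ij}s_j),\qquad w_{ij}=\frac{\operatorname{vol}(\mathcal M)}{n\,t_n(4\pi t_n)^{m/2}}\,e^{-r_{ij}^2/4t_n}.$$
We evaluate sections at the sample and write $\|s\|_n^2=\frac1n\sum_i|s_i|^2$. Thus $\mathbb E\|S\|_n^2=\|S\|_{L^2}^2$.

Conditionally on $x_i$, the value $(L_nS)_i$ is $\frac{n-1}n$ times the rescaled point-cloud Laplacian of the other $n-1$ points, evaluated at $x_i$. Mean-square convergence of $L_nS$ is therefore equivalent to the $L^2$ convergence considered in [1]. The proof of [1, Theorem 1(B)] bounds the mean-square error by $C_S(n^{-1}t^{-2-m/2}+t^2)$ for $S\in C^4$. Hence, for any fixed bundle of finite or infinite rank,
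$$\mathbb E\|L_nS-\Delta_\nabla S\|_n^2\to0\qquad(S\in C^4).\tag{1}$$

## 3 Regularity of Fiber Truncations

**Definition 1 (Truncation sequence).** A *truncation* is a smooth field $\Pi$ of finite-rank orthogonal projections on $\mathcal H$. Its range carries the metric connection $\nabla^\Pi=\Pi\nabla$. A *truncation sequence* consists of truncations with $\Pi_d(x)\to I$ strongly for each $x$. It is *nested* if the ranges $\mathcal E_d$ increase.

Nested sequences are exactly the finite rank approximating sequences of [1, Appendix H.4]. As in that appendix, we put $\nabla_d=\Pi_d\nabla$ and build the sheaf Laplacian $L_{n,d}$ from the parallel transports of $(\mathcal E_d,\nabla_d)$.

**Definition 2 (Regularity).** A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Set
$$\|F\|_\omega=\sup_x\|F(x)\|+\sup_{x\ne y}\frac{\|F(x)-F(y)\|}{\omega(\operatorname{dist}(x,y))},\qquad \mathcal I(\rho)=\int_0^\rho\frac{\omega(r)^2}{r^2}\,dr .$$
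A truncation sequence is *$\omega$-regular* if $\sup_d\|\Pi_d\|_\omega<\infty$.

This norm is submultiplicative and finite on smooth fields, so regularity does not depend on the smooth trivialization.

**Example 1.** For $\omega(r)=r^\theta$, we have $\mathcal I(1)<\infty$ exactly when $\theta>1/2$. For $\omega(r)=\sqrt r\,(\log\frac1r)^{-b}$ near zero, the condition is $b>1/2$.

**Example 2.** Fix $0<\theta<1$ and a nonconstant smooth function $\phi$. Let $U(x)$ rotate each plane $\operatorname{span}(e_{2k},e_{2k+1})$ by the angle $k^{-\theta}\sin(k\phi(x))$. The spans of $Ue_1,\dots,Ue_{2d}$ form an $r^\theta$-regular nested sequence. Since $\|\mathrm d\Pi_d\|_\infty$ is unbounded, this sequence is constant in no smooth trivialization.

**Networks.** A HilbNet and its $(n,d)$-discretization are given by
$$S_u^{\ell+1}=\sigma\Big(\sum_qg^\ell_{u,q}(\Delta_\nabla)S_q^\ell\Big),\qquad s_u^{\ell+1}=\Pi_d\,\sigma\Big(\sum_qg^\ell_{u,q}(L_{n,d})s_q^\ell\Big),\qquad s_q^0=\Pi_dS_q^0 .$$
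The filters are bounded and continuous, as in [1, Appendix H.7]. The activation $\sigma$ is a continuous fiberwise map that fixes zero and is uniformly Lipschitz on fibers. The outer $\Pi_d$ is redundant when $\sigma$ acts coordinatewise in a frame adapted to $\mathcal E_d$.

**Definition 3 (Consistency).** A truncation sequence is *consistent with* a metric connection $\nabla'$ if the following holds for every network, all $L^2$ inputs and every deterministic sequence $d_n\to\infty$. The $(n,d_n)$-outputs $s_u^\ell$ and the outputs $S_u^\ell$ of the HilbNet of $\nabla'$ satisfy $\mathbb E\|s_u^\ell-S_u^\ell\|_n^2\to0$.

## 4 Convergence Guarantees and Their Limits

All proofs are in Appendix A.

**Theorem 1 (Consistency above the threshold).** *If $\mathcal I(1)<\infty$, every $\omega$-regular truncation sequence is consistent with $\nabla$. Moreover, for each $S\in C^4$ there is an increasing sequence $d_n\to\infty$ with*
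$$\mathbb E\|L_{n,d_n}\Pi_{d_n}S-\Delta_\nabla S\|_n^2\to0.\tag{2}$$

Statement (2) is the conclusion of [1, Theorem 2]. The first assertion removes the need for a diagonal sequence from convergence in architecture. Our main result shows that the hypothesis cannot be weakened, on any bundle.

**Theorem 2 (Collapse at and below the threshold).** *Let $m\ge2$ and $\mathcal I(1)=\infty$. For all $\Lambda,\eta>0$ there is a deterministic field $U$ of orthogonal operators such that $\|U-I\|_\omega\le\eta$, every section $Ue_j$ is smooth, and the nested $\omega$-regular sequence*
$$\mathcal E_d=\operatorname{span}(Ue_1,\dots,Ue_{2d})$$
*has the following properties.*

*(a) $\Delta_{\nabla_d}\ge\Lambda$ for every $d$.*

*(b) For every $S\in L^2$,*
$$\lim_{n\to\infty}\mathbb E\,\sup_{d\ge1}\big\|\mathbf 1_{[0,\Lambda]}(L_{n,d})\,\Pi_dS\big\|_n^2=0 .$$

An arbitrarily small $C^{1/2}$ perturbation of a smooth basis can therefore remove the whole band $[0,\Lambda]$. This happens even for the trivial connection, and even though every basis section remains smooth.

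**Corollary 2.1 (Exact threshold).** *For the truncations of Theorem 2 and every sequence $d_n\to\infty$, any network whose first-layer filters vanish above $\Lambda$ has discretized output tending to zero in mean square. Also, for $S\in C^4$,*
$$\liminf_{n\to\infty}\big(\mathbb E\|L_{n,d_n}\Pi_{d_n}S-\Delta_\nabla S\|_n^2\big)^{1/2}\ \ge\ \Lambda\|S\|_{L^2}-\|\Delta_\nabla S\|_{L^2}.\tag{3}$$
*Hence, for every $(\mathcal M,\mathcal E,\nabla)$ with $m\ge2$, the following are equivalent:*

1. *$\int_0^1\omega(r)^2r^{-2}\,dr<\infty$.*
2. *Every $\omega$-regular truncation sequence is consistent with $\nabla$.*
3. *For every nested $\omega$-regular sequence and every $S\in C^4$, some sequence $d_n\to\infty$ satisfies (2).*

In particular, the theorem stated in [1, Appendix H.5] is false without a further hypothesis. The existence statement in the main text of [1] is unaffected, since it allows one to choose constant projections.

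Without nesting, the discretization can converge to any other geometry.

**Theorem 3 (Arbitrary limits).** *If $\mathcal I(1)=\infty$, then for every smooth metric connection $\nabla'$ on $\mathcal E$, some $\omega$-regular truncation sequence of $(\mathcal E,\nabla)$ is consistent with $\nabla'$.*

Finally, we measure how accuracy degrades near the threshold.

**Theorem 4 (Optimal truncation rate).** *Let $1/2<\theta\le1$, and let $\Pi$ be a truncation with $\|\Pi(x)-\Pi(y)\|\le\operatorname{dist}(x,y)^\theta$. For $\|S\|_{L^2}\le1$, put*
$$u=(1+\Delta_\nabla)^{-1}S,\qquad \tau=\|(I-\Pi)u\|_{L^2}+\|(I-\Pi)\nabla u\|_{L^2}.$$
*Then*
$$\|(1+\Delta_{\nabla^\Pi})^{-1}\Pi S-u\|_{L^2}\le C\tau^{2-1/\theta},$$
*where $C$ depends only on $\mathcal M$, $\theta$ and $\|A\|_\infty$. For $A=0$ and every small $\tau>0$, some such $\Pi$ and $S$ give an error of at least $c\,\tau^{2-1/\theta}$, with $c=c(\mathcal M)>0$.*

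## 5 Conclusions

Approximating every signal well does not make a fiber basis safe for convolution. The subspaces must also vary slowly enough across the manifold, and the square-Dini condition is the exact requirement on a common modulus. Under it, rank and sample size can be chosen independently. Without it, there are bases for which no choice works.

**Limitations.** Our results concern sheaves built from the projected connection. Compressing the sheaf Laplacian itself, as in [6], is a different scheme. The threshold is a worst-case statement over each regularity class, and the frame in Theorem 2 depends on $\Lambda$ and on the bandwidths. Theorem 2 needs $m\ge2$, since every connection Laplacian on a circle of length $l$ has spectrum in $[0,\pi^2/l^2]$.

## A Proofs of Results

### A.1 Auxiliary Lemmas

A sheaf Laplacian with transports $Q_{ij}$ equals $\delta^*\delta$, where the coboundary is $(\delta s)_{ij}=Q_{ij}s_j-s_i$ and edge signals have norm $\|\xi\|^2=\frac1{2n}\sum_{i,j}w_{ij}|\xi_{ij}|^2$.

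**Lemma 1 (Edge bounds).** *There is $C_0=C_0(\mathcal M)$ such that the event*
$$\mathcal G_n=\Big\{\max_i\sum_jw_{ij}\big(r_{ij}^2+r_{ij}^4/t_n\big)\le C_0^2\Big\}$$
*has probability tending to one. On $\mathcal G_n$, the map $s\mapsto(T_{ij}s_j)_{ij}$ has norm at most $C_0a$ if $\|T_{ij}\|\le ar_{ij}$, and at most $C_0a\sqrt{t_n}$ if $\|T_{ij}\|\le ar_{ij}^2$.*

*Proof.* Given $x_i$, the summands are independent, lie in $[0,C/(nt_n^{m/2})]$, and have mean at most $C/n$. Hoeffding's inequality gives $\mathbb P(\mathcal G_n^c)\le ne^{-cnt_n^m}$, and $nt_n^m\ge n^{2/(m+2)}$. The norm bounds follow by summing over $i$ first. ∎

Changing a metric connection form by $R$ changes each transport by at most $\|R\|_\infty r_{ij}$, by Duhamel's formula. On $\mathcal G_n$, it therefore changes $\delta$ by at most $C_0\|R\|_\infty$.

### A.2 Key Lemmas for Theorem 1

Let $\Pi$ be a truncation, $\nabla'=\mathrm d+A'$ a metric connection, and $J=\Pi J$ a smooth operator field. Define the *defect* of $J$ by
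$$\mathsf D_XJ=\Pi\,\partial_XJ+\Pi A_XJ-JA'_X,$$
so that $\nabla^\Pi_X(Ju)=J\nabla'_Xu+(\mathsf D_XJ)u$. The projection itself can have a huge defect, but a nearby field does not.

**Lemma 2 (Gauge correction).** *Let $\mathcal I(1)<\infty$ and $\nabla'=\nabla$. There are $C,\rho_0>0$, depending only on $\mathcal M$, $\omega$, $\|A\|_\infty$ and a bound on $\|\Pi\|_\omega$, with the following property. For $0<\rho\le\rho_0$ there is a smooth $J=\Pi J$ such that, for all unit tangent vectors $X$ and all $v\in\mathcal H$,*
$$\|J-\Pi\|_\infty\le C\mathcal I(\rho),\qquad|(\mathsf D_XJ)v|\le C\mathcal I(\rho)|v|+C\frac{\omega(\rho)}\rho|(I-\Pi)v| .$$

*Proof.* Take $\rho_0\le1$. Since $\omega(r)/r$ is nonincreasing,
$$\frac{\omega(\rho)^2}\rho\le\mathcal I(\rho),\qquad\int_0^\rho\frac{\omega(s)}s\,ds\le C\mathcal I(\rho),\qquad1\le C\frac{\omega(\rho)}\rho.\tag{4}$$

*Smoothing.* Let $\varphi$ be a smooth radial probability density supported in the unit ball. The field
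$$M_s(x)=\int_{T_x\mathcal M}\varphi(y)\,\Pi(\exp_xsy)\,dy$$
is smooth on $[0,\rho_0]\times\mathcal M$, and $\|M_s-\Pi\|\le C\omega(s)\le1/4$ if $\rho_0$ is small.

For $s>0$, write $M_s$ as an integral of $\Pi$ over $\mathcal M$. The first derivatives of the kernel in $s$ and $x$ are $O(s^{-m-1})$, are supported within distance $s$ of $x$, and integrate to zero. Subtracting $\Pi(x)$ under the integral shows that the first derivatives of $M_s$ are $O(\omega(s)/s)$.

Let $q_s$ be the Riesz projection of $M_s$ for the circle $|z-1|=1/2$. Write $'$ for $\partial_s$ and $\partial$ for $\partial_X$. Then
$$q_0=\Pi,\qquad\|q_s-\Pi\|\le C\omega(s),\qquad\|q_s'\|+\|\partial q_s\|\le C\omega(s)/s .$$

*Transport across scales.* Solve $W'=[q',q]W$ with $W_0=I$. Then $W$ is orthogonal and $W\Pi W^*=q$. Put $J_s=\Pi W_s^*$. Using $qq'q=0$, we get
$$J=\Pi J=Jq,\qquad J^*J=q,\qquad J'=Jq'.$$
The last identity and (4) give $\|J_\rho-\Pi\|\le C\mathcal I(\rho)$.

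Differentiating $J(I-q)=0$ gives $(\partial J)(I-q)=J\,\partial q$. Since $q'J^*=(I-q)q'J^*$, it follows that
$$(\partial J)q'J^*=J(\partial q)q'J^*.$$
Differentiating $Jq'J^*=0$ and using the adjoint of this identity gives
$$\partial(Jq')J^*=-Jq'(\partial q)J^*.$$
Hence $\Theta=\Pi(\partial J)J^*$ satisfies
$$\Theta_0=0,\qquad\Theta'=J[\partial q,q']J^*,$$
and so $\|\Theta_\rho\|\le C\mathcal I(\rho)$.

*The defect.* At $s=\rho$ we have
$$\Pi\,\partial J=\Theta J+J(\partial q)(I-q),\qquad|(I-q)v|\le|(I-\Pi)v|+C\omega(\rho)|v|.$$
Also $\Pi A_XJ-JA_X=-\Pi A_X(I-\Pi)+O(\mathcal I(\rho))$. Together with (4), these give the claim for $J=J_\rho$. ∎

**Lemma 3 (Small defects imply consistency).** *Let $(\Pi_d)$ be an $\omega$-regular truncation sequence, for any modulus $\omega$. Suppose that for each compact $\mathcal K\subset\mathcal H$ and each $\epsilon\in(0,1)$, every large $d$ admits a smooth $J=\Pi_dJ$ with*
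$$\|J-\Pi_d\|_\infty\le\epsilon,\qquad|(\mathsf D_XJ)v|\le\epsilon\quad(v\in\mathcal K,\ |X|=1).$$
*Then the sequence is consistent with $\nabla'$.*

*Proof.* By equicontinuity, $\Pi_d(x)v\to v$ uniformly on compact subsets of $\mathcal M\times\mathcal H$. In this proof, $P_{ij},\delta,L,\Delta$ refer to $\nabla'$, while $Q_{ij},\delta_d,L_d$ refer to $\nabla_d$, with $d=d_n$.

*Step 1: edge defects.* Put $D_{ij}=Q_{ij}J(x_j)-J(x_i)P_{ij}$. Let $v(s)$ be the $\nabla'$-parallel extension of $v$ along the unit-speed geodesic $\gamma$ from $x_j$ to $x_i$. Integrating the covariant derivative of $Jv(s)$ gives
$$|D_{ij}v|\le\int_0^{r_{ij}}|(\mathsf D_{\dot\gamma}J)v(s)|\,ds.\tag{5}$$

Fix a smooth section $u$. Let $\mathcal K$ consist of the $\nabla'$-transports of all $u(x)$ and $\nabla'_Xu(x)$, $|X|=1$, along geodesics of length at most $\operatorname{diam}\mathcal M$. This set is compact. Each transport of $(\delta u)_{ij}$ along its edge is an integral of elements of $\mathcal K$ over an interval of length $r_{ij}$. Hence, for large $n$,
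$$|D_{ij}u_j|\le\epsilon r_{ij},\qquad|D_{ji}(\delta u)_{ij}|\le\epsilon r_{ij}^2 .$$

*Step 2: the resolvent.* For a signal $v$ on the truncated sheaf,
$$(\delta_dJu)_{ij}=J(x_i)(\delta u)_{ij}+D_{ij}u_j,\qquad(\delta J^*v)_{ij}=J(x_i)^*(\delta_dv)_{ij}-D_{ji}^*v_j .$$
Therefore
$$\langle(L_dJ-JL)u,v\rangle_n=\frac1{2n}\sum_{i,j}w_{ij}\Big(\langle D_{ij}u_j,(\delta_dv)_{ij}\rangle+\langle D_{ji}(\delta u)_{ij},v_j\rangle\Big).$$
On $\mathcal G_n$, this is at most $C\epsilon(\|\delta_dv\|+\|v\|_n)$ in absolute value. Both $(1+L_d)^{-1}$ and $\delta_d(1+L_d)^{-1}$ are contractions, so
$$\|Ju-(1+L_d)^{-1}J(1+L)u\|_n\le C\epsilon .$$

Put $S=(1+\Delta)u$. By (1), the bound on $J-\Pi_d$, and $\Pi_du\to u$, we get
$$\|(1+L_d)^{-1}\Pi_dS-(1+\Delta)^{-1}S\|_n\to0$$
in probability. This quantity is uniformly bounded, so it also tends to zero in mean square. Such sections $S$ are dense in $L^2$, and $\mathbb E\|S\|_n^2=\|S\|_{L^2}^2$. The convergence therefore extends to all $S\in L^2$.

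*Step 3: filters.* Consider the bounded continuous functions $g$ on $[0,\infty)$ for which
$$\mathbb E\|g(L_d)\Pi_dS-g(\Delta)S\|_n^2\to0\quad\text{for all }S\in L^2.$$
They form a uniformly closed algebra containing $1$ and $(1+\lambda)^{-1}$. By Stone–Weierstrass, this algebra contains every continuous function with a limit at infinity.

For general $g$, take a continuous compactly supported cutoff $\chi$ and write $g=g\chi+g(1-\chi)$. Both $g\chi$ and $1-\chi$ lie in the algebra. The limiting root-mean-square error is thus at most $2\|g\|_\infty\|(1-\chi)(\Delta)S\|_{L^2}$, which can be made arbitrarily small.

*Step 4: networks.* If $C_\sigma$ is the Lipschitz constant of $\sigma$, the error $\|s_u^{\ell+1}-S_u^{\ell+1}\|_n$ is at most
$$\|(I-\Pi_d)S_u^{\ell+1}\|_n+C_\sigma\sum_q\Big(\|g^\ell_{u,q}\|_\infty\|s_q^\ell-S_q^\ell\|_n+\|g^\ell_{u,q}(L_d)\Pi_dS_q^\ell-g^\ell_{u,q}(\Delta)S_q^\ell\|_n\Big).$$
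Induction on $\ell$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Given $\mathcal K$ and $\epsilon$, apply Lemma 2, first choosing $\rho$ small and then $d$ large. This verifies the hypothesis of Lemma 3 with $\nabla'=\nabla$, and consistency follows.

For $S\in C^4$, use (5) with $\mathcal K$ the set of transports of the values of $S$. It shows that $Q_{ij}\Pi_dS(x_j)\to P_{ij}S(x_j)$ as $d\to\infty$, uniformly in the two points. So for fixed $n$, we have $L_{n,d}\Pi_dS\to L_nS$ uniformly in the sample. Choose a strictly increasing sequence $d_n$ that makes the difference at most $1/n$. Then (1) gives (2). ∎

### A.4 Key Lemmas for Theorem 2

For a smooth orthogonal field $U$, write $A^U=U^*AU+U^*\mathrm dU$, so that $(A^U)^V=A^{UV}$. If $p$ is a constant finite-rank projection, the truncation $UpU^*$ has connection $\mathrm d+pA^Up$ in the frame $U$.

The first lemma adds an arbitrary one-form to this connection at arbitrarily small cost in $\|\cdot\|_\omega$.

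**Lemma 4 (Twisting).** *Let $\mathcal I(1)=\infty$. Let $p$ be a constant finite-rank projection, and identify a real plane in $p\mathcal H$ isometrically with $\mathbb C$. For every smooth connection form $A$, smooth real one-form $\alpha$ and $\epsilon>0$, there is a smooth orthogonal field $V$ that is the identity on $p\mathcal H\ominus\mathbb C$ and satisfies*
$$\|V-I\|_\omega\le\epsilon,\qquad\|pA^Vp-pAp-(0\oplus\mathrm i\alpha)\|_\infty\le\epsilon .$$

*Proof. Step 1: scales.* Since $\mathcal I(1)=\infty$, we have $\omega(r)/r\to\infty$ as $r\to0$. Put $r_0=1$, and let $r_{j+1}$ be the largest $r$ with
$$\omega(r)\le\tfrac12\omega(r_j)\quad\text{and}\quad\frac{\omega(r)}r\ge2\frac{\omega(r_j)}{r_j}.$$
Then $r_{j+1}\le r_j/4$, and one of the two conditions is an equality at $r_{j+1}$. The integral of $\omega^2/r^2$ over $[r_{j+1},r_j]$ is at most $4\omega(r_{j+1})^2/r_{j+1}$ in the first case, and at most $4\omega(r_j)^2/r_j$ in the second. Hence
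$$\Sigma_N:=\sum_{j\le N}\frac{\omega(r_j)^2}{r_j}\to\infty .$$
Summing geometric series separately over $r_j\le r$ and $r_j>r$ gives
$$\sum_j\omega(r_j)^2\min(1,r/r_j)^2\le\tfrac83\,\omega(r)^2\qquad(r>0).$$
Thus the curve $\zeta(s)=\Sigma_N^{-1/2}\big(\omega(r_j)e^{\mathrm is/r_j}\big)_{j\le N}$ satisfies
$$\operatorname{Im}\zeta^*\zeta'=1,\qquad|\zeta|\le C\Sigma_N^{-1/2},\qquad|\zeta(s)-\zeta(s')|\le C\Sigma_N^{-1/2}\omega(|s-s'|).$$

*Step 2: the rotation.* Write $\alpha=\sum_lh_l^2\,\mathrm df_l$ as a finite sum with smooth real $h_l,f_l$. To obtain this, expand $\alpha$ in the coordinates of an embedding of $\mathcal M$, and use $h\,\mathrm df=(h+c)\,\mathrm df+c\,\mathrm d(-f)$ with $c>\|h\|_\infty$.

The vector-valued function $z=(h_l\,\zeta\circ f_l)_l$ satisfies $\operatorname{Im}z^*\mathrm dz=\alpha$, and $\|z\|_\omega\to0$ as $N\to\infty$. Identify its target with a subspace of $(I-p)\mathcal H$. On the sum of $\mathbb C$ and this subspace, set
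$$Z=\begin{pmatrix}0&-z^*\\z&0\end{pmatrix},\qquad V=Z+\sqrt{I+Z^2},$$
and let $V=I$ on the orthogonal complement.

For large $N$, the field $V$ is smooth and orthogonal, and the binomial series gives $\|V-I\|_\omega\le C\|z\|_\omega$. Its first column is the unit vector $v=(\sqrt{1-|z|^2},z)$, for which $v^*\mathrm dv=\mathrm i\alpha$. So $pV^*\mathrm dV\,p=0\oplus\mathrm i\alpha$ exactly. Finally, $\|V^*AV-A\|_\infty\le2\|A\|_\infty\|V-I\|_\infty\to0$. ∎

Let $L_n^\alpha$ be the sheaf Laplacian of $\mathrm d+\mathrm i\alpha$ on $\mathcal M\times\mathbb C$. Adding an exact form to $\alpha$ conjugates $L_n^\alpha$ by a unitary.

**Lemma 5 (Magnetic gaps).** *If $m\ge2$, then for every $\kappa>0$ there is a smooth $\alpha$ with $\mathbb P(L_n^\alpha\ge\kappa^2)\to1$.*

*Proof.* Embed $\mathcal M$ in Euclidean space. By Fubini's theorem, for almost every pair of linear functions $f_1,f_2$, the form $\alpha_0=f_1\,\mathrm df_2$ has $\mathrm d\alpha_0\ne0$ almost everywhere. Put $D=\mathrm d+\mathrm i\beta\alpha_0$. Then
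$$\mathrm d\operatorname{Im}(\bar u\,Du)=\operatorname{Im}(\overline{Du}\wedge Du)+\beta|u|^2\,\mathrm d\alpha_0 .$$
Pairing with $\mathrm d\alpha_0$ and integrating by parts gives
$$\beta\int|u|^2|\mathrm d\alpha_0|^2\le C\big(\|Du\|_{L^2}^2+\|u\|_{L^2}^2\big).$$

Suppose normalized ground states $u_\beta$ of $D^*D$ had bounded energy along a sequence $\beta\to\infty$. By the diamagnetic inequality, $|u_\beta|$ would be bounded in $H^1$. A subsequence would converge in $L^2$ to a function of norm one. The last display forces this function to vanish almost everywhere, a contradiction. So the least eigenvalue $\lambda(\beta)$ of $D^*D$ tends to infinity.

To pass to the sample, we use two published results.

- [4, Theorem 2]: Suppose $\mathcal M$ is partitioned into measurable sets of volumes $\mu_j$, with the $j$th set contained in $B_\varepsilon(x_j)$. Consider the graph connection Laplacian with weights $\frac{2(m+2)}{\nu_m\rho^{m+2}}\mu_j\mathbf 1_{\{r_{ij}<\rho\}}$, where $\nu_m$ is the volume of the unit ball. For a fixed smooth Hermitian connection of finite rank, its least eigenvalue tends to that of the connection Laplacian as $\rho+\varepsilon/\rho\to0$.
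- [5, Theorem 2]: With probability tending to one, a uniform sample admits such a partition with $\mu_j=\operatorname{vol}(\mathcal M)/n$ and $\varepsilon\le C(\log n)^{3/4}n^{-1/m}$.

Take $\rho=\sqrt{t_n}$, so that $\varepsilon/\rho\to0$. Our weights $w_{ij}$ dominate the weights above up to a factor $c_m>0$ depending only on $m$. Hence $\mathbb P\big(L_n^{\beta\alpha_0}\ge c_m\lambda(\beta)/2\big)\to1$. Now choose $\beta$ large. ∎

By Fubini's theorem again, we can fix a linear function $f$ of the embedding with the following property. For almost every pair of points, $\mathrm df(\dot\gamma)\ne0$ almost everywhere along the minimizing geodesic $\gamma$ between them.

**Lemma 6 (Decoupling).** *Let $B$ be a smooth metric connection form on $\mathbb R^k$, let $\alpha$ be a smooth real one-form, and let $b$ be a smooth one-form of real-linear maps $\mathbb R^k\to\mathbb C$. Put $c=\|b\|_\infty$. Let $\tilde Q$ be transport along a minimizing geodesic of length $r$ for the connection form*
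$$\begin{pmatrix}B&-b^*\\b&\mathrm i(\alpha+\beta\,\mathrm df)\end{pmatrix},\tag{6}$$
*and let $Q^0$ be the transport with $b$ replaced by zero.*

*(i) For all $\beta$, we have $\|\tilde Q-Q^0\|\le cr$, and the diagonal blocks of $\tilde Q-Q^0$ have norm at most $c^2r^2$.*

*(ii) For almost every pair of endpoints, $\|\tilde Q-Q^0\|\to0$ as $\beta\to\infty$.*

*Proof.* The orthogonal operator $Y=(Q^0)^{-1}\tilde Q$ solves $Y'=-\mathbf bY$ with $Y(0)=I$, where $\mathbf b$ is skew-adjoint and off-diagonal with norm at most $c$. So $\|Y(s)-I\|\le cs$. In
$$Y(r)-I=-\int_0^r\mathbf b-\int_0^r\mathbf b\,(Y-I),$$
the first term is off-diagonal and the second has norm at most $c^2r^2/2$. Since $Q^0$ is block diagonal, this proves (i).

The lower block of $\mathbf b(s)$ is $e^{\mathrm i\beta(f(\gamma(s))-f(\gamma(0)))}\hat b(s)$, with $\hat b$ continuous and independent of $\beta$. If $(f\circ\gamma)'\ne0$ almost everywhere, then $f\circ\gamma$ pushes Lebesgue measure to an absolutely continuous measure. By the Riemann–Lebesgue lemma, $G(s)=\int_0^s\mathbf b$ tends to zero for each $s$. Integration by parts gives
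$$Y(r)-I=-G(r)Y(r)+\int_0^rGY',$$
and dominated convergence proves (ii). ∎

### A.5 Proof of Theorem 2

We add one plane at a time and give it two Berry phases. A magnetic field preserves the spectral gap on all large samples. A large exact form, which leaves the magnetic gap unchanged, decouples the plane for the finitely many remaining sample sizes.

**Step 1: construction.** Let $p_k$ project onto $\operatorname{span}(e_1,\dots,e_{2k})$, and identify $\operatorname{span}(e_{2k-1},e_{2k})$ with $\mathbb C$. Put $a_0=\sqrt\Lambda+3$, $U_0=I$ and $n_0=0$.

We construct smooth orthogonal fields $U_k$. Write $B_k=p_kA^{U_k}p_k$, and let $\delta_k$ be the coboundary of $\mathrm d+B_k$ on the sample. Given $U_{k-1}$, decompose
$$p_kA^{U_{k-1}}p_k=\begin{pmatrix}B_{k-1}&-b^*\\b&\mathrm i\alpha'\end{pmatrix},\qquad c_k=\|b\|_\infty .$$
Make the following choices in order.

1. Put $\kappa_k=2^{k+1}(a_0+C_0c_k)^2$, and let $\alpha_k$ be given by Lemma 5 for $\kappa_k$.

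2. Choose $n_k>n_{k-1}$ such that, for all $n\ge n_k$,
$$C_0c_k^2\sqrt{t_n}\le2^{-k-1},\qquad\mathbb P(L_n^{\alpha_k}\ge\kappa_k^2)\ge1-2^{-k}.$$

3. Let $\tilde\delta_k$ be the coboundary of (6) with $B=B_{k-1}$ and $\alpha=\alpha_k$. Let $\delta^{(k)}$ be the coboundary of its lower diagonal entry. By Lemma 6(ii), choose $\beta$ so large that, for each $n<n_k$,
$$\|\tilde\delta_k-\delta_{k-1}\oplus\delta^{(k)}\|\le2^{-k}\tag{7}$$
holds with probability at least $1-2^{-k}$.

4. Apply Lemma 4 to $A^{U_{k-1}}$, $p_k$ and the form $\alpha_k+\beta\,\mathrm df-\alpha'$, with $\epsilon=2^{-k}\min\{\log(1+\eta),1/C_0\}$. Call the resulting field $V_k$, and set $U_k=U_{k-1}V_k$.

The form $B_k$ differs from (6) by at most $2^{-k}/C_0$. Hence, for every $n$,
$$\|\delta_k-\tilde\delta_k\|\le2^{-k}\quad\text{on }\mathcal G_n.\tag{8}$$

By submultiplicativity, $U_k$ converges in $\|\cdot\|_\omega$ to an orthogonal field $U$ with $\|U-I\|_\omega\le\eta$. Each $V_l$ with $l>k$ fixes $p_k\mathcal H$ pointwise, so $Up_k=U_kp_k$. Thus every $Ue_j$ is smooth, and $\Pi_d=Up_dU^*$ is a nested $\omega$-regular truncation sequence. In the frame $U$, we have $L_{n,d}=\delta_d^*\delta_d$.

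**Step 2: the good event.** Let $k(n)=\max\{k:n_k\le n\}$, which tends to infinity. Let $\mathcal A_n$ be the event that

- $\mathcal G_n$ holds,
- $L_n^{\alpha_k}\ge\kappa_k^2$ for all $1\le k\le k(n)$, and
- (7) holds for all $k>k(n)$.

The third condition fails with probability at most $2^{-k(n)}$. In the second, the $k$th failure probability is at most $2^{-k}$ and tends to zero for each fixed $k$. By dominated convergence, $\mathbb P(\mathcal A_n)\to1$. We work on $\mathcal A_n$ in Steps 3 and 4.

**Step 3: small ranks have a gap.** Put $a_k=a_0-2+2^{1-k}$. We show by induction that
$$\|\delta_ks\|\ge a_k\|s\|_n\qquad(k\le k(n)).$$
The case $k=0$ is vacuous. Let $s=(s',s'')$ be a unit signal, where $s''$ is its component in the new plane. Suppose first that $\|\tilde\delta_ks\|\le a_0$.

Gauge invariance gives $\|\delta^{(k)}s''\|\ge\kappa_k\|s''\|_n$. Applying Lemmas 1 and 6(i) to the second component of $\tilde\delta_ks$, we get
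$$\kappa_k\|s''\|_n\le a_0+C_0c_k .$$
Applying them to the first component, and using $\|s'\|_n\ge1-\|s''\|_n$, we get
$$\begin{aligned}\|\tilde\delta_ks\|&\ge a_{k-1}\|s'\|_n-C_0c_k\|s''\|_n-C_0c_k^2\sqrt{t_n}\\&\ge a_{k-1}-\frac{(a_0+C_0c_k)^2}{\kappa_k}-2^{-k-1}=a_{k-1}-2^{-k}.\end{aligned}$$
The final bound also holds if $\|\tilde\delta_ks\|>a_0$. By (8), $\|\delta_ks\|\ge a_{k-1}-2^{1-k}=a_k$, which closes the induction. In particular,
$$L_{n,d}\ge\Lambda':=(\sqrt\Lambda+1)^2\qquad(d\le k(n)).\tag{9}$$

For fixed $d$ and a smooth section $u$ of $\mathcal E_d$, we thus have $\langle L_{n,d}u,u\rangle_n\ge\Lambda'\|u\|_n^2$ with probability tending to one. By (1) and the law of large numbers, (a) follows.

**Step 4: large ranks decouple.** Let $d>k(n)$, and put
$$\delta'=\delta_{k(n)}\oplus\bigoplus_{k(n)<k\le d}\delta^{(k)},\qquad L'=\delta'^*\delta'.$$
Summing (7) and (8) gives $\|\delta_d-\delta'\|\le\epsilon_n:=2^{1-k(n)}$.

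Let $T=(1+L_{n,d})^{-1}$ and $T'=(1+L')^{-1}$. We have
$$T-T'=T\big[\delta_d^*(\delta'-\delta_d)+(\delta'-\delta_d)^*\delta'\big]T'.$$
Since $\|\delta_dT\|$ and $\|\delta'T'\|$ are at most $1/2$, it follows that $\|T-T'\|\le\epsilon_n$.

Put $\chi=\mathbf 1_{[0,\Lambda]}(L_{n,d})$ and $p=p_{k(n)}$. The projection $p$ commutes with $T'$, and $\|T'p\|\le(1+\Lambda')^{-1}$ by (9). Therefore
$$\frac{\|\chi p\|}{1+\Lambda}\le\|\chi Tp\|\le\|\chi p\,T'p\|+\epsilon_n\le\frac{\|\chi p\|}{1+\Lambda'}+\epsilon_n .$$
Hence $\|\chi p\|\le C_\Lambda\epsilon_n$, uniformly in $d$.

**Step 5: conclusion.** By (9) and Step 4, on $\mathcal A_n$,
$$\sup_d\|\mathbf 1_{[0,\Lambda]}(L_{n,d})\Pi_dS\|_n\le C_\Lambda\epsilon_n\|S\|_n+\|(I-\Pi_{k(n)})S\|_n .$$
The right side tends to zero in mean square. Off $\mathcal A_n$, the left side is at most $\|S\|_n$. The variables $\|S\|_n^2$ are averages of i.i.d. integrable variables, so they are uniformly integrable. Since $\mathbb P(\mathcal A_n^c)\to0$, this proves (b). ∎

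### A.6 Proof of Corollary 2.1

If $g$ vanishes above $\Lambda$, then $\|g(L_{n,d})s\|_n\le\|g\|_\infty\|\mathbf 1_{[0,\Lambda]}(L_{n,d})s\|_n$. So the first layer tends to zero by Theorem 2(b). The later layers are uniformly Lipschitz and fix zero, so the output does too.

Next,
$$\|L_{n,d}\Pi_dS\|_n\ge\Lambda\,\|\Pi_dS-\mathbf 1_{[0,\Lambda]}(L_{n,d})\Pi_dS\|_n .$$
Along $d_n\to\infty$, the root mean square of the right side tends to $\Lambda\|S\|_{L^2}$. The triangle inequality gives (3).

By Theorem 1, statement 1 implies statements 2 and 3. If statement 1 fails, take a smooth $S\ne0$ and $\Lambda>\|\Delta_\nabla S\|_{L^2}/\|S\|_{L^2}$. Then (3) contradicts statement 3. Moreover, $S$ has spectral mass below $\Lambda$, so $g(\Delta_\nabla)S\ne0$ for some continuous $g$ that vanishes above $\Lambda$. The one-layer network with this filter and identity activation contradicts statement 2. ∎

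### A.7 Proof of Theorem 3

Write $\nabla'=\mathrm d+A'$ and fix $d$. The skew-symmetric form $p_d(A'-A)p_d$ is a finite sum of forms $0\oplus\mathrm i\alpha$, one for each coordinate plane of $p_d\mathcal H$. Apply Lemma 4 to these planes in succession, with sufficiently small tolerances. This gives a smooth orthogonal field $U$, depending on $d$, with
$$\|U-I\|_\omega\le1/d,\qquad\|p_d(A^U-A')p_d\|_\infty\le1/d .$$
The projections $\Pi_d=Up_dU^*$ form an $\omega$-regular truncation sequence.

For $J=Up_d$, we have $\|J-\Pi_d\|_\infty\le1/d$ and $\mathsf DJ=U(p_dA^Up_d-p_dA')$. Hence, for unit $X$,
$$|(\mathsf D_XJ)v|\le|v|/d+\|A'\|_\infty|(I-p_d)v| .$$
This tends to zero uniformly on compact sets, so Lemma 3 applies. ∎

### A.8 Proof of Theorem 4

All norms of sections here are $L^2$ norms.

**Upper bound.** Take $J$ from Lemma 2 with $\omega(r)=r^\theta$, so that $\mathcal I(\rho)=\rho^{2\theta-1}/(2\theta-1)$. Put $v=Ju-(1+\Delta_{\nabla^\Pi})^{-1}JS$. Metric compatibility gives
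$$\nabla_X(J^*v)=J^*\nabla_X^\Pi v+(\mathsf D_XJ)^*v.$$
Using the weak forms of the two resolvent equations and a local orthonormal frame $(X_a)$, we obtain
$$\begin{aligned}\|v\|^2+\|\nabla^\Pi v\|^2&=\langle\nabla^\Pi Ju,\nabla^\Pi v\rangle-\langle\nabla u,\nabla J^*v\rangle\\&=\langle(\mathsf DJ)u,\nabla^\Pi v\rangle-\Big\langle\sum_a(\mathsf D_{X_a}J)\nabla_{X_a}u,\;v\Big\rangle .\end{aligned}$$
Since $\|u\|,\|\nabla u\|\le1$, Lemma 2 yields $\|v\|\le C(\rho^{2\theta-1}+\rho^{\theta-1}\tau)$. Replacing $Ju$ by $u$ and $JS$ by $\Pi S$ costs at most $\tau+C\rho^{2\theta-1}$.

If $0<\tau^{1/\theta}\le\rho_0$, take $\rho=\tau^{1/\theta}$. If $\tau=0$, let $\rho\to0$. In the remaining case the claim is trivial, because the error is at most $2$.

**Lower bound.** Let $A=0$, take $\mathbb C^2\subset\mathcal H$, and let $S=u=(1,0)$. Let $\phi$ be a real Laplace–Beltrami eigenfunction with eigenvalue $\nu>0$, scaled so that $\|\mathrm d\phi\|_\infty=1/2$. For $0<\tau<1$, put $\lambda=\tau^{-1/\theta}$, and let $\Pi$ project onto the complex line spanned by
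$$v=\big(\sqrt{1-\tau^2},\ \tau e^{\mathrm i\lambda\phi}\big).$$
For points at distance $r$,
$$\|\Pi(x)-\Pi(y)\|\le|v(x)-v(y)|\le\tau\min(2,\lambda r/2)\le r^\theta .$$
Since $\nabla u=0$ and $|(I-\Pi)u|=\tau$, the truncation error is exactly $\tau$.

In the frame $v$, the projected connection is $\mathrm d+\mathrm ih\,\mathrm d\phi$, where $h=\tau^2\lambda=\tau^{2-1/\theta}$. Also $\Pi S=\Pi u=\sqrt{1-\tau^2}\,v$. The resolvent of this connection Laplacian sends the constant function $1$ to
$$e^{-\mathrm ih\phi}(1+\Delta_{\mathcal M})^{-1}e^{\mathrm ih\phi}=1-\mathrm ih\frac{\nu}{1+\nu}\phi+O(h^2).$$
Consequently, for small $\tau$,
$$\|(1+\Delta_{\nabla^\Pi})^{-1}\Pi S-u\|\ \ge\ \|(1+\Delta_{\nabla^\Pi})^{-1}\Pi S-\Pi u\|\ \ge\ c\,\tau^{2-1/\theta}.\qquad∎$$
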